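# UNIFORM BOUNDS ON OPTIMAL WORKLOAD ALLOCATION FOR CLOSED QUEUEING NETWORKS

Claude

*Autonomous unpublished manuscript*

## Abstract

A fixed workload is to be divided among two or more multi-server stations of a single-class product form closed queueing network so as to maximize throughput. Lee, Srinivasan and Yano proved that, if the population exceeds the number of servers at each station, every Kuhn-Tucker point gives each station some work. Under the same hypothesis, we determine how much, up to absolute constant factors.

We first prove that at every Kuhn-Tucker point the delay probabilities of any two stations differ by a factor of at most 4, however large or heterogeneous the network is. No constant below $1+\sqrt2$ is possible. A version with constant 10 holds for nondecreasing concave service rates.

For multi-server networks we then give an explicit formula, in terms of binomial tails, for the mean number of busy servers at such a point. At a station with $S$ servers it is correct within a factor $e^{13/\sqrt S}$. The resulting workloads are asymptotically exact as the smallest station grows, uniformly in the population and the number of stations.

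## 1. INTRODUCTION

When a manufacturing or computer system is represented by a closed queueing network (CQN), a basic design question is how to divide the work among its stations. Under the product form of Gordon and Newell [1967], the throughput of any given division is easy to compute. The best division is harder to describe, because its optimality conditions couple all the stations through the normalizing constant.

For single-server stations, the reciprocal of the throughput is convex in the workloads (Price [1974]; see Sra [2026] for a recent proof and extensions). When all stations have equally many servers, equal workloads are optimal (Yao [1985], Stecke and Solberg [1985]).

For unequal stations, Stecke and Solberg [1985] demonstrate the advantage of unbalanced workloads, and Dallery and Stecke [1990] study optimal configurations by decomposition. Calabrese [1992] treats open networks, where the problem is separable and convex.

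The work closest to ours is that of Lee, Srinivasan and Yano [1988]. Their Theorem 1 states that if the population $N$ exceeds the number of servers $S_i$ at each station $i$, then every solution of the Kuhn-Tucker conditions has strictly positive workloads. It gives no estimate of these workloads. They can in fact be exponentially small in $N$, even with three stations (Section 4).

This paper strengthens that theorem in two ways, without adding a hypothesis.

- Theorem 1 shows that optimality equalizes the probabilities of delay across stations, up to a factor of 4. It also covers concave load dependent rates, with a factor of 10.
- Theorem 2 determines every optimal workload of a multi-server CQN within an absolute constant factor. The factor tends to 1 as the smallest station grows.

Both results hold at every Kuhn-Tucker point, so we need no assumption of pseudo-concavity or uniqueness. They resemble the link between delay probabilities and square-root spare capacity that Halfin and Whitt [1981] established asymptotically for one open queue. Our bounds are not asymptotic, and we know of no earlier ones for this problem that are uniform in all the network parameters.

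Section 2 sets out the model. Section 3 derives the two theorems, and Section 4 examines their sharpness. Section 5 allows upper bounds on the workloads, and Section 6 concludes. The longer proofs are in the Appendix.

## 2. THE MATHEMATICAL FORMULATION

There are $M\ge2$ stations and $N$ customers of one class. The workload vector is $\bar W=(W_1,\dots,W_M)$, with sum $TW>0$. Station $i$ works at rate $\mu_i(k)$ when it holds $k$ customers. Throughout we assume:

**(A)** Each $\mu_i$ is nondecreasing and concave, with $\mu_i(0)=0$, $\mu_i(1)=1$ and $\mu_i(N)<N$.

A *multi-server* station has $\mu_i(k)=\min(k,S_i)$. For such a station, (A) says exactly that $N>S_i$.

With $n$ customers, the state $(n_1,\dots,n_M)$ has probability

$$\frac1{G(n)}\prod_{i=1}^M\frac{W_i^{n_i}}{\mu_i(1)\cdots\mu_i(n_i)},$$

where $G(n)$ is the normalizing constant. Let $E_n$ denote the corresponding expectation. The throughput is $TH(n)=G(n-1)/G(n)$, with $TH(0)=0$. Thus $TH(1)=1/TW$ and $E_n\mu_i(n_i)=W_i\,TH(n)$.

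We use the following theorem of Shanthikumar and Yao [1988].

**(SY)** If all service rates are nondecreasing and concave, then $TH(n)$ is nondecreasing and concave in $n\ge0$.

We also use, without further comment, Chebyshev's inequality that two nondecreasing functions of one random variable have nonnegative covariance.

Put $V_i(k)=k-\mu_i(k)$ and $\delta_i(k)=V_i(k+1)-V_i(k)$. The function $\delta_i$ is nondecreasing, with values in $[0,1]$. Define

$$w_i=\frac{W_i}{TW},\qquad x_i=W_i\,TH(N),\qquad X=\sum_i x_i,\qquad D_i=E_{N-1}\,\delta_i(n_i).$$

Note that $w_i=x_i/X$. At a multi-server station, $x_i$ is the mean number of busy servers and $V_i$ counts the waiting customers. By the arrival theorem (Reiser and Lavenberg [1980]), $D_i$ is then the *delay probability*, the probability that an arrival finds all servers busy.

Let $Q_i(n)=E_n n_i$ and $\ell_i(n)=E_nV_i(n_i)$, and set

$$q_i=Q_i(N)-Q_i(N-1),\qquad a_i=\ell_i(N)-\ell_i(N-1),$$

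$$p=1-TW\,\big(TH(N)-TH(N-1)\big).$$

Since $Q_i(n)=W_i\,TH(n)+\ell_i(n)$, we have

$$q_i=(1-p)w_i+a_i. \tag{1}$$

With positive probability all customers are at one station, so (A) gives $X<N$. By (SY), $0\le TH(N)-TH(N-1)\le TH(N)/N$. Hence $0<p\le1$.

### 2.1. Problem Formulation

The allocation problem is

**P1:** maximize $TH(N)$ subject to $\sum_iW_i=TW$ and $\bar W\ge0$.

A feasible $\bar W$ is a *Kuhn-Tucker (KT) point* if

$$\frac{\partial TH(N)}{\partial W_j}\le\frac{\partial TH(N)}{\partial W_i}\qquad\text{for all } i,j \text{ with } W_i>0. \tag{2}$$

Every local maximum is a KT point.

## 3. CHARACTERISTICS OF OPTIMAL WORKLOADS

### 3.1. One Station and Its Complement

For multi-server networks, the first lemma restates Theorem 1 and equation (10) of Lee, Srinivasan and Yano [1988]. Their argument carries over to (A).

**Lemma 1.** At a KT point, $\bar W>0$, and $q_i=w_i$ and $a_i=pw_i$ for all $i$.

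**Proof:** For $W_i>0$, differentiating $\log G$ gives

$$\frac{\partial TH(N)}{\partial W_i}=-\frac{TH(N)}{TW}\cdot\frac{q_i}{w_i}. \tag{3}$$

By (2), the ratios $q_i/w_i$ of these stations coincide. They equal 1 because $\sum q_i=\sum w_i=1$.

If $W_j=0$, then $\partial G(n)/\partial W_j=G(n-1)$, so $\partial TH(N)/\partial W_j=-(1-p)TH(N)/TW$. Since $p>0$, this violates (2). The last assertion follows from (1). ■

We now fix any $\bar W>0$ and any station, and drop the station index. Let $P$ and $\pi$ be the distributions of its queue length $n$ when the network has $N$ and $N-1$ customers, respectively. Unmarked expectations, variances and covariances refer to $P$. We write $\ell=\ell(N)$ and $Q=Q(N)=x+\ell$.

Let $TH^c$ be the throughput of the network with this station removed, and define

$$b(k)=W\,TH^c(N-k)\quad(0\le k\le N),\qquad \varepsilon=\frac{w}{1-w}.$$

By (SY), $b$ is nonincreasing and concave, with $b(N)=0$ and $b(N-1)=\varepsilon$. Consequently, for $0\le k<N$,

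$$b(k)-b(k+1)\le\varepsilon,\qquad \frac{b(k)}{N-k}\ \text{ is nondecreasing and at most }\varepsilon. \tag{4}$$

With $\pi(-1)=\pi(N)=0$, the product form gives

$$x\,\pi(k)=b(k)P(k),\qquad x\,\pi(k-1)=\mu(k)P(k)\qquad(0\le k\le N). \tag{5}$$

In particular $Eb=E\mu=x$. For any function $f$,

$$\operatorname{Cov}(f,-b)=x\,(Ef-E_\pi f),\qquad \operatorname{Cov}(f,\mu)=x\,(E_\pi f(n+1)-Ef). \tag{6}$$

Adding these identities gives

$$\operatorname{Cov}(f,\mu-b)=x\,E_\pi[f(n+1)-f(n)]. \tag{7}$$

### 3.2. Comparison of Delay Probabilities

By Lemma 1, all stations have the same ratio $a/w$ at a KT point. We therefore compare this ratio with $D$.

The function $r$ in the next proof can be read as the distribution of the position of a lowest-priority customer. Its nonnegativity is the monotonicity property of Suri [1984]. Balázs and Seppäläinen [2007] study related distributions for particle systems.

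**Lemma 2.** For every $\bar W>0$,

$$qD\le a\le w\left(D+\frac{\operatorname{Var}V}{x}\right).$$

**Proof:** By (4), $\varepsilon k+b(k)$ is nondecreasing. Hence $(1-w)\operatorname{Cov}(V,-b)\le w\operatorname{Cov}(V,n)$. Using (6), (7) and $n=V+\mu$, we obtain the upper bound:

$$xa=\operatorname{Cov}(V,-b)\le w\operatorname{Cov}(V,n-b)=w(\operatorname{Var}V+xD).$$

For the lower bound, let $r(k)=P(n>k)-\pi(n>k)$, and put $h(k)=r(k)/\pi(k)$ for $0\le k<N$. Applying (6) to the indicator of $\{n>k\}$ shows that $0\le h\le1$. Summation by parts gives $q=E_\pi h$ and $a=E_\pi[h\delta]$. It therefore suffices to show that $h$ is nondecreasing.

Set $h(-1)=0$ and $h(N)=1$. Multiply the identity $r(k-1)-r(k)=P(k)-\pi(k)$ by $x/P(k)$ and use (5). The result is

$$h(k-1)\mu(k)+(1-h(k))\,b(k)=x\qquad(0\le k\le N). \tag{8}$$

Suppose that $h(k-1)>c>h(k)$ for some $c$ and some $1\le k<N$. The function $\Phi=c\mu+(1-c)b$ is concave, and $\Phi(k)<x$ by (8). Because $h(-1)=0$ and $h(N)=1$, on each side of $k$ there is an index $l\in\{0,\dots,N\}$ with $h(l-1)\le c\le h(l)$. At both indices (8) gives $\Phi(l)\ge x$, contradicting concavity. ■

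It remains to bound $\operatorname{Var}V$. By (5), the ratio $\pi(k)/\pi(k-1)=b(k)/\mu(k)$ is nonincreasing. Hence the hazard rate $\pi(k)/\pi(n\ge k)$ is nondecreasing.

The next lemma combines the usual geometric bounds for such distributions (Barlow and Proschan [1975]) with the balance equations. Write $J_T=(n+1-T)^+$.

**Lemma 3.** Let $1\le K<N$. Suppose that $\mu(k+1)-\mu(k)\ge\kappa>0$ for $0\le k<K$, and that $\tau=\pi(n\ge K)\le1/4$. Put $H=\pi(K)/\tau$, $z=(1-H)/H$ and $y=E_\pi(K-n)^+$. Then

$$1+(2-\tau)z\le3y\le 3\mu(K)H/\kappa, \tag{9}$$

$$E_\pi[J_T^2\mid J_T\ge1]\le\frac{24\,\mu(K)}{7\kappa}\qquad(K\le T<N). \tag{10}$$

**Lemma 4.** Let $\bar W>0$.

(a) At a multi-server station with $D\le1/4$, we have $\operatorname{Var}V\le3xD$.

(b) At any station with $D\le1/8$, we have $\operatorname{Var}V\le9xD$.

Both lemmas are proved in the Appendix. They lead to our first main result.

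**Theorem 1.** Under (A), every KT point of P1 satisfies

$$D_j\le p\le10\,D_j\qquad\text{for all } j,$$

and $p\le4D_j$ whenever station $j$ is a multi-server station. In particular, in a multi-server CQN with $N>\max_iS_i$,

$$\max_iD_i\le4\min_iD_i .$$

**Proof:** Lemmas 1 and 2 give $D\le p\le D+\operatorname{Var}V/x$ at each station. At a multi-server station, Lemma 4(a) yields $p\le4D$ if $D\le1/4$. Otherwise $p\le1<4D$. The general case follows in the same way from Lemma 4(b). ■

### 3.3. The Size of the Optimal Workloads

In this subsection all stations are multi-server stations. Let $\beta_u$ be the binomial distribution with $N-1$ trials and success probability $u$, and put

$$B_i(u)=\sum_{k=S_i}^{N-1}\binom{N-1}{k}u^k(1-u)^{N-1-k}.$$

This would be the delay probability if each other customer were at station $i$ independently with probability $u$.

Each $B_i$ increases continuously and strictly from 0 to 1. There are therefore unique numbers $\alpha,\hat u_1,\dots,\hat u_M$ in $(0,1)$ such that

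$$B_1(\hat u_1)=\dots=B_M(\hat u_M)=\alpha,\qquad\sum_i\hat u_i=1. \tag{11}$$

Define

$$\hat x_i=\min(S_i,N\hat u_i),\qquad \hat W_i=TW\,\frac{\hat x_i}{\sum_j\hat x_j}.$$

Finding these quantities requires solving one monotone equation in $\alpha$. No normalizing constant is involved.

Three lemmas, proved in the Appendix, connect (11) with the network. We again suppress the station index.

**Lemma 5.** Let $0<u\le v<1$.

(a) $B(v)-B(u)\le\sqrt N\,(v-u)/\sqrt{u(1-u)}$.

(b) If $v\le S/N$, then $B(v)/B(u)\ge(v/u)^{\sqrt S/2}$.

**Lemma 6.** Let $\bar W>0$.

(a) $B(x/N)\le D$.

(b) Suppose that $D\le1/4$ and $0<u<1$, and that $b(k)/(N-k)\le u/(1-u)$ for all integers $k$ with $S\le k\le\min(N-1,S+3\sqrt S)$. Then $B(u)\ge D/6$.

(c) $B(w)\ge\frac16\min(D,\frac14)$.

**Lemma 7.** At a KT point,

$$(1-p)\,\ell\le p\sqrt{x(1-w)}. \tag{12}$$

If also $p\le1/4$, then $\ell\le x/(2\sqrt S)$ and

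$$b(k)\le\varepsilon\big[X-k+p(k-x)+\ell+2p\sqrt S\,\big]\qquad(S\le k<N). \tag{13}$$

**Theorem 2.** In a multi-server CQN with $N>\max_iS_i$, every KT point of P1 satisfies, for all $j$,

$$\frac{\alpha}{12}\le D_j\le24\,\alpha,\qquad e^{-13/\sqrt{S_j}}\le\frac{x_j}{\hat x_j}\le e^{7/\sqrt{S_j}}. \tag{14}$$

Consequently, with $s=\min_iS_i$,

$$e^{-20/\sqrt s}\;\hat W_j\le W_j\le e^{20/\sqrt s}\;\hat W_j. \tag{15}$$

**Proof:** *Step 1: $\alpha/3\le p\le24\alpha$.* Since $\sum w_i=\sum\hat u_i$, some station has $w\le\hat u$. At that station, Lemma 6(c) and Theorem 1 give $\alpha\ge B(w)\ge p/24$.

If $p>1/2$, then $\alpha\le3p$ trivially. Suppose $p\le1/2$. Since $\sum_iQ_i(N)=N$, some station has $Q/N\ge\hat u$. At that station, Lemmas 5(a) and 6(a), inequality (12) and $x/N\le w$ give

$$\alpha\le B(Q/N)\le D+\frac{\ell}{\sqrt{x(1-x/N)}}\le p+\frac p{1-p}\le3p.$$

The bounds on $D_j$ now follow from Theorem 1. For the remaining steps fix an arbitrary station.

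*Step 2: the upper bound on $x$.* If $x>\hat x$, then $\hat x=N\hat u<x\le S$. By Lemmas 5(b) and 6(a),

$$(x/\hat x)^{\sqrt S/2}\le B(x/N)/\alpha\le24.$$

This suffices, since $2\log24<7$.

*Step 3: the lower bound when $p>1/4$.* We have $P(n\ge S)\ge D$, because $r\ge0$ in the proof of Lemma 2. Hence, by (6),

$$(S-x)^2D\le\operatorname{Var}\mu\le\operatorname{Cov}(n,\mu)=x(1-w)\le x. \tag{16}$$

Theorem 1 then gives $S-x\le2\sqrt{x/p}$, whatever the value of $p$. For $p>1/4$,

$$\log(\hat x/x)\le\log(S/x)\le\frac{S-x}{\sqrt{Sx}}\le\frac4{\sqrt S}.$$

*Step 4: the lower bound when $p\le1/4$.* By Lemma 7, $\ell_i(N)\le x_i/2$ at every station. Thus $N\le3X/2$, and so $X\ge2S/3$. At the fixed station, $\ell\le\sqrt S/2$ and $p(S-x)\le2\sqrt{px}\le\sqrt S$.

Let $S\le k\le\min(N-1,S+3\sqrt S)$. Then $p(k-x)+\ell+2p\sqrt S\le\frac{11}4\sqrt S$. By (4) and (13),

$$b(k)\le\varepsilon(Y-k),\qquad\text{where } Y=\min\big(N,\;X+\tfrac{11}4\sqrt S\big).$$

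Put $u=Yw/N\in(0,1)$. Then $Nu=xY/X\le x\,e^{4.2/\sqrt S}$. If $Nu\ge\hat x$, we are done.

Otherwise $Yw<\hat x\le S\le k$, and therefore

$$Y(1-w)(N-k)-(Y-k)(N-Yw)=(N-Y)(k-Yw)\ge0.$$

This says that $\varepsilon(Y-k)/(N-k)\le u/(1-u)$. Lemma 6(b) applies and gives

$$B(u)\ge D/6\ge\alpha/72\ge B(\hat x/N)/72.$$

By Lemma 5(b), $\hat x/(Nu)\le72^{2/\sqrt S}\le e^{8.6/\sqrt S}$. Hence $\hat x\le x\,e^{13/\sqrt S}$.

Finally, (15) follows from (14), because $W_j=TW\,x_j/\sum_ix_i$. ■

A square-root rule results when there are enough customers to occupy all servers.

**Corollary 1.** In a multi-server CQN with $N\ge\sum_iS_i$, every KT point satisfies $x_j/S_j>1/33$ and $S_j-x_j<6\sqrt{S_j}$ for all $j$.

**Proof:** Some station has $\hat u_i\ge S_i/N$. The function $B_i$ is the distribution function of the Beta$(S_i,N-S_i)$ law, which has a log-concave density and mean $S_i/N$. A log-concave density puts mass at least $1/e$ on each side of its mean (Grünbaum's inequality; see Lovász and Vempala [2007]).

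So $\alpha\ge1/e$, and $D_j\ge1/(12e)>1/33$ for all $j$. Now use $x\ge S\,P(n\ge S)\ge SD$ and (16). ■

## 4. EXAMPLES AND SHARPNESS

We first show that the constant 4 in Theorem 1 cannot be replaced by one below $1+\sqrt2$.

**Proposition 1.** Let $(S_1,S_2)=(m,1)$ and $N=m+1$. For any choice of KT points, $D_1/D_2\to1+\sqrt2$ as $m\to\infty$.

**Proof:** Apply Section 3.1 to station 2, and put $\theta=mW_2/W_1$. Then

$$b(k)=\theta\Big(1-\frac{(k-1)^+}{m}\Big),\qquad D_1=\pi(0),\qquad D_2=1-\pi(0).$$

By Theorem 1, $1/5\le\pi(0)\le4/5$. Pass to a subsequence on which $\theta\to\theta_0\in[0,\infty]$. If $\theta_0=0$, then $\pi(0)\to1$. If $\theta_0\ge1$, then $\pi(0)\to0$. Hence $0<\theta_0<1$.

By dominated convergence, $P$ and $\pi$ tend, with their moments, to the geometric law $(1-\theta_0)\theta_0^k$. By (6), the condition $q=w$ reads

$$\operatorname{Cov}\big(n,(n-1)^+\big)=\frac{x}{1+\theta/m}.$$

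Its limit is $\theta_0/(1-\theta_0)^2-\theta_0=\theta_0$. So $1-\theta_0=1/\sqrt2$ on every such subsequence, and $D_1/D_2\to(1-\theta_0)/\theta_0=1+\sqrt2$. ■

**Example 1.** The order $1/\sqrt{S_j}$ of the error in (14) cannot be improved for this formula. Take $S_1=S_2=m$ and $N=2m$, so that $\hat x_1=m$. The point $W_1=W_2$ is a KT point by symmetry.

There $P(m\pm j)$ is proportional to $\omega_j=\prod_{l=0}^{j-1}(1-l/m)$. Since $j\omega_j=m(\omega_j-\omega_{j+1})$, we have $\sum_j j\omega_j=m$. By (17) in the Appendix, $\sum_j\omega_j\le2\sqrt m$. Therefore

$$m-x_1=\frac{m}{2\sum_j\omega_j-1}\ge\frac{\sqrt m}4,\qquad\text{so}\qquad\frac{x_1}{\hat x_1}\le1-\frac1{4\sqrt m}.$$

**Example 2.** Optimal workloads can be exponentially small. Take $(S_1,S_2,S_3)=(m,m,1)$ and $N=m+1$. Then (11) becomes

$$\alpha=\Big(\frac{1-\hat u_3}2\Big)^m=1-(1-\hat u_3)^m.$$

Hence $\alpha\sim2^{-m}$ and $\hat u_3\sim2^{-m}/m$, and $\hat x_i=N\hat u_i$ for large $m$. By Theorem 2, the optimal share $W_3/TW$ has exact order $2^{-m}/m$.

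## 5. GENERALIZATION TO UPPER BOUNDS ON THE WORKLOADS

Add to P1 the constraints $W_i\le U_i$, where $U_i>0$ and $\sum_iU_i\ge TW$. A KT point must now satisfy (2) only for those $j$ with $W_j<U_j$. The comparison of delay probabilities persists for every station that can accept more work.

**Proposition 2.** Assume (A). At a KT point of the bounded problem, suppose that $W_j<U_j$. Then $D_i\le10D_j$ for all $i$. If station $j$ is a multi-server station, then $D_i\le4D_j$ for all $i$.

**Proof:** Some station with $W_i>0$ has $q_i/w_i\ge1>1-p$. As in Lemma 1, this excludes a zero workload.

By (3), $q_j/w_j$ is the largest of the ratios $q_i/w_i$, so it is at least 1. Each $q_i$ is positive, because $q\ge r(N-1)=P(N)$. Lemma 2 and (1) give

$$D_i\le\frac{a_i}{q_i}=1-(1-p)\frac{w_i}{q_i}\le\frac{a_j}{q_j}\le\frac{a_j}{w_j}\le D_j+\frac{\operatorname{Var}V_j}{x_j}.$$

Apply Lemma 4 if $D_j$ is at most the threshold there, and use $D_i\le1$ otherwise. ■

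The statement fails if positive lower bounds are allowed. With two single servers and $N=2$ we have $D_i=w_i$, and a lower bound on $W_1$ can make $D_1/D_2$ arbitrarily large.

## 6. CONCLUSION

In a multi-server CQN with $N>\max_iS_i$, the first order conditions force the delay probabilities of all stations to agree within a factor of 4. They also place each workload within an absolute factor of the allocation defined by (11), and that allocation becomes exact in the limit of large stations.

The best constant for the delay probabilities lies in $[1+\sqrt2,\,4]$, and we have not determined it. The constants of Theorem 2 have not been optimized. For small stations, that theorem gives orders of magnitude rather than close numerical estimates.

## APPENDIX

**Proof of Lemma 3.** Put $g(k)=\mu(k)-b(k+1)$ for $0\le k<N$. By (5),

$$g(k)\pi(k)=\mu(k)\pi(k)-\mu(k+1)\pi(k+1).$$

So $E_\pi g=0$ and $E_\pi[g;\,n\ge K]=\mu(K)\pi(K)$. Since $g(k)-\kappa\min(k,K)$ is nondecreasing,

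$$\mu(K)\pi(K)\ge\kappa\operatorname{Cov}_\pi\big(\min(n,K),\mathbf 1_{\{n\ge K\}}\big)=\kappa\tau y.$$

This is the second inequality of (9).

For the first, note that $y=\sum_{j\ge0}\pi(n<K-j)\ge1-\tau\ge3/4$. This settles the case $z\le1/3$.

Otherwise put $t=\log(1+1/z)=-\log(1-H)$ and $L=\log4$, so that $0<t<L$. The hazard rates below $K$ are at most $H$. Hence $\pi(n\ge K-j)\le\tau e^{jt}$ for all $j\ge0$, and

$$y\ge\sum_{j\ge0}(1-\tau e^{jt})^+\ge1-\tau+\frac1t\int_t^L(1-\tau e^v)\,dv\ge\frac{L-3\tau}t+\frac{\tau t}2.$$

The last step uses $e^t\ge1+t+t^2/2$. The inequality $\coth v\le1/v+v/3$ gives

$$z=\frac1{e^t-1}\le\frac1t-\frac12+\frac t{12}.$$

Combining the two estimates,

$$3y-1-(2-\tau)z\ge\frac{3L-2-8\tau}t+\frac{(19\tau-2)t}{12}-\frac\tau2.$$

The right side is affine in $\tau$, so it suffices to check $\tau=0$ and $\tau=1/4$.

- At $\tau=0$ it is $(3L-2)/t-t/6$, which is positive because $t<1.4$.
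- At $\tau=1/4$ it is $(3L-4)/t+11t/48-1/8$. Since $3L-4>0.15$, the arithmetic-geometric mean inequality shows that the first two terms sum to more than $0.37$.

This proves (9).

The hazard rates from $K$ onward are at least $H$. Given $J_T\ge1$, the variable $J_T$ is therefore stochastically at most a geometric variable on $\{1,2,\dots\}$ with parameter $H$. The second moment of that variable is

$$\frac{1+2z}H\le\frac87\cdot\frac{1+(2-\tau)z}H.$$

Now (10) follows from (9). ■

**Proof of Lemma 4.** (a) Apply Lemma 3 with $K=S$, $\kappa=1$ and $\tau=D$. Let $J$ have the law of $J_S$ under $\pi$ conditioned on $J_S\ge1$. Let $m\le1/H$ be its mean.

Since the hazard rate is nondecreasing, $E(J-j)^+\le m\Pr(J>j)$ for $j\ge0$. Summing over $j$ gives $EJ^2\le2m^2-m$. By (SY) and (9),

$$x\ge E_\pi\mu=S-y\ge S(1-H)\ge S(1-1/m).$$

By (5), $EV=(xD/S)\,m$ and $EV^2=(xD/S)\,EJ^2$. Therefore

$$\operatorname{Var}V\le\frac{xD}S\Big(2m^2-m-\big(1-\tfrac1m\big)Dm^2\Big)=\frac{xD}S\,m\,\big(1+(2-D)(m-1)\big).$$

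Since $m\le1/H$ and $m-1\le z$, inequality (9) bounds this by $3xD$.

(b) Let $K$ be the least $k<N$ with $\delta(k)>1/2$, or $K=N$ if there is none. Then $K\ge1$, since $\delta(0)=0$. Put $V'(k)=V(\min(k,K))$ and $V''=V-V'$. Put also $D'=E_\pi[\delta;\,n<K]$ and $D''=D-D'$.

The functions $V'$, $V''$, $\mu-V'$ and $-b$ are nondecreasing. By (7),

$$\begin{aligned}\operatorname{Var}V&=\operatorname{Cov}(V'+2V'',V')+\operatorname{Var}V''\\&\le\operatorname{Cov}(V'+2V'',\mu-b)+E(V'')^2\\&=x(D'+2D'')+E(V'')^2.\end{aligned}$$

If $K=N$, then $V''=0$ and we are done. Otherwise $\pi(n\ge K)\le2D\le1/4$, so Lemma 3 applies with $\kappa=1/2$. Write

$$V''(k)=\sum_{T=K}^{N-1}c_T\,(k-T)^+,$$

where $c_K=\delta(K)$ and $c_T=\delta(T)-\delta(T-1)$ for $T>K$. The $c_T$ are nonnegative, their sum is at most 1, and $\sum_Tc_T\,\pi(n\ge T)=D''$. The Cauchy-Schwarz inequality, (5) and (10) give

$$E(V'')^2\le\sum_Tc_T\,E\big((n-T)^+\big)^2\le\frac x{\mu(K)}\sum_Tc_T\,E_\pi J_T^2\le\frac{48}7\,xD''.$$

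Hence $\operatorname{Var}V\le9xD$. ■

**Proof of Lemma 5.** (a) By the Cauchy-Schwarz inequality,

$$B'(t)=\frac{\operatorname{Cov}_{\beta_t}(\mathbf 1_{\{n\ge S\}},n)}{t(1-t)}\le\frac12\sqrt{\frac N{t(1-t)}}.$$

Integrating over $[u,v]$ gives

$$B(v)-B(u)\le\sqrt{N/u}\,\big(\sqrt{1-u}-\sqrt{1-v}\big)\le\frac{\sqrt N\,(v-u)}{\sqrt{u(1-u)}}.$$

(b) Numbers $\omega_0,\omega_1,\ldots\in[0,1]$ with sum $R$ satisfy $\sum_j j\omega_j\ge R(R-1)/2$, as one sees by filling the lowest indices first. Consequently,

$$\sum_{j\ge0}j\omega_j=S\ge1\quad\text{implies}\quad\sum_{j\ge0}\omega_j\le2\sqrt S. \tag{17}$$

Take $\omega_j=\prod_{l=1}^jS/(S+l)$. Then $j\omega_j=S(\omega_{j-1}-\omega_j)$ for $j\ge1$, so (17) applies.

For $t\le S/N$ and $S\le k<N$ we have $\beta_t(k+1)/\beta_t(k)\le S/(k+1)$. Thus $B(t)\le2\sqrt S\,\beta_t(S)$. Since $tB'(t)=S\beta_t(S)$, it follows that $tB'(t)/B(t)\ge\sqrt S/2$. Integration completes the proof. ■

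**Proof of Lemma 6.** By (5), for $0<u<1$ and $1\le k<N$,

$$\frac{\pi(k)/\beta_u(k)}{\pi(k-1)/\beta_u(k-1)}=\frac{b(k)}{N-k}\cdot\frac k{\mu(k)}\cdot\frac{1-u}u. \tag{18}$$

(a) We use a sign-change argument of the kind found in Whitt [1985]. Choose $u$ with $B(u)=D$. By (4), the right side of (18) is nondecreasing in $k$. So $I=\{0\le k<N:\pi(k)\le\beta_u(k)\}$ is an interval.

The two distributions have equal mass on $\{k<S\}$ and on $\{k\ge S\}$, so $I$ meets both sets. With $k_0=\min I$, it follows that

$$E_\pi\mu-E_{\beta_u}\mu=\sum_{k<S}(k-k_0)\big(\pi(k)-\beta_u(k)\big)\le0.$$

Thus $E_\pi\mu\le(N-1)u$. By (SY), $E_\pi\mu=W\,TH(N-1)\ge(N-1)x/N$. Hence $x/N\le u$, which proves (a).

(b) Let $k_1=\min(N-1,\lfloor S+3\sqrt S\rfloor)$ and $c(k)=\prod_{l=1}^kl/\mu(l)$. By (4), the hypothesis on $b$ holds for all $k\le k_1$. By (18), $\beta_u(k)c(k)/\pi(k)$ is then nondecreasing on $0\le k\le k_1$. Let $\gamma$ be its value at $S$. Since $c(k)=1$ for $k\le S$,

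$$1-B(u)\le\gamma(1-D),\qquad B(u)\ge\gamma\sum_{k=S}^{k_1}\frac{\pi(k)}{c(k)}.$$

For $k\ge S$ we have $\log c(k)\le(k+1-S)^2/(2S)$. For $k_1<k<N$ we have $k+1-S>3\sqrt S$. Jensen's inequality and (10) therefore give

$$\sum_{k=S}^{k_1}\frac{\pi(k)}{c(k)}\ge D\Big(E_\pi\big[e^{-J_S^2/(2S)}\mid J_S\ge1\big]-e^{-9/2}\Big)\ge D\big(e^{-12/7}-e^{-9/2}\big)\ge\frac D6.$$

So $B(u)/(1-B(u))\ge(D/6)/(1-D)$, which implies $B(u)\ge D/6$.

(c) If $D\le1/4$, then (4) allows us to take $u=w$ in (b). Otherwise, decrease the workload of this station while keeping the other workloads fixed. The delay probability varies continuously and tends to 0, so it equals $1/4$ at some share $w'<w$. Applying the first case to that network gives $B(w)\ge B(w')\ge1/24$. ■

**Proof of Lemma 7.** Define

$$\psi(k)=x-b(k)-\varepsilon(1-p)(k-Q).$$

This function is convex and has mean zero. By (4), its increments are at most $\varepsilon p$. By (6) and Lemma 1,

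$$\operatorname{Cov}(\mu,-b)=xw(1-p),\qquad\operatorname{Cov}(V,-b)=xwp,\qquad\operatorname{Cov}(\mu,n)=x(1-w).$$

Hence $\operatorname{Cov}(\mu,\psi)=0$. Writing $\Psi(k)=E[\psi;\,n\le k]$, this says that $\sum_{k=0}^{S-1}\Psi(k)=0$.

We claim that

$$E[\psi;\,n>k]\ge0\qquad(S\le k<N). \tag{19}$$

Suppose instead that $\Psi(k)>0$ for such a $k$. Then $\psi$ is negative somewhere beyond $k$. The set $\{\psi\le0\}$ is an interval, so on $0,\dots,k$ the function $\psi$ is first positive and then, possibly, nonpositive. Thus $\Psi$ first rises from $\Psi(0)>0$ and then does not fall below $\Psi(k)>0$. It is therefore positive on all of $0,\dots,k$. This contradicts $\sum_{l<S}\Psi(l)=0$ and proves (19).

Summing (19) over $k$ gives $\operatorname{Cov}(V,\psi)\ge0$. Hence

$$xwp\ge\varepsilon(1-p)\operatorname{Cov}(V,n)\ge\varepsilon(1-p)\operatorname{Var}V,$$

that is, $(1-p)\operatorname{Var}V\le px(1-w)$.

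Moreover $P(V>0)=xD/S\le p$, by (5) and Theorem 1. The Cauchy-Schwarz inequality gives $\ell^2\le p(\operatorname{Var}V+\ell^2)$. Therefore

$$(1-p)^2\ell^2\le p(1-p)\operatorname{Var}V\le p^2x(1-w),$$

which is (12).

Now let $p\le1/4$, so that $D\le1/4$. For $S\le k<N$, (5) and (10) give

$$E[n-k\mid n>k]=E_\pi[J_k\mid J_k\ge1]\le\sqrt{24S/7}\le2\sqrt S.$$

Taking $k=S$ yields $\ell\le(xD/S)\cdot2\sqrt S\le x/(2\sqrt S)$. For general $k$, (19) and the bound on the increments of $\psi$ give

$$0\le E[\psi\mid n>k]\le\psi(k)+2\varepsilon p\sqrt S.$$

Substituting $x=\varepsilon(X-x)$ and $Q=x+\ell$ in the definition of $\psi$, we obtain

$$b(k)\le\varepsilon\big[X-x-(1-p)(k-x-\ell)+2p\sqrt S\,\big].$$

This implies (13). ■
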